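# Multi-Channel Time Encoding of Bandlimited Signals with Unknown Parameters and Clock Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of $M$ integrate-and-fire time encoding machines can encode $M$ times the bandwidth of one machine. Adam, Scholefield and Vetterli showed that the decoder need not know the shifts between the integrators. Their decoder does know the parameters of the machines, and the machines share a clock.

We ask how much of this remaining knowledge can be removed, for noiseless and infinitely long spike trains. Fix any nonzero finite-energy bandlimited input whose Nyquist rate is below the total firing rate. Assume that its amplitude stays below the biases and, if the biases differ, that its integral converges. For almost every initial state of the integrators, the spikes then determine the input up to scale and translation, with all parameters unknown, provided that the unknown clock shifts lie in a given countable set. For almost every choice of thresholds, the clock shifts may be arbitrary. Classical equal-rate samplers with unknown gains admit no such guarantee beyond the bandwidth of one channel.

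We also show that no initial state gives the full bandwidth for all inputs at once. For $M\ge2$ identical machines in any distinct initial states, one unknown clock shift or one unknown gain makes some inputs ambiguous as soon as the Nyquist rate exceeds the firing rate of $\lceil M/2\rceil$ machines.

## I. Introduction

A classical sampler measures a signal at times that are fixed in advance. A time encoding machine (TEM) lets the signal choose the times: it integrates the biased input and emits a spike whenever the integral reaches a threshold [1].

Adam, Scholefield and Vetterli [2] studied $M$ such machines with the same integrator constant $\kappa$, threshold $\delta$ and bias $b$. They reconstructed every $2\Omega$-bandlimited input of finite energy, with a well-defined integral and amplitude at most $c<b$, under the condition

$$\Omega<\frac{M\pi(b-c)}{2\kappa\delta}.\tag{1}$$

The shifts between the integrators must be nonzero but need not be known. The authors contrast this with classical multi-channel sampling, where unknown shifts between clocks make reconstruction difficult.

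Time encoders also have clocks, however, and their parameters are set by analog components. This suggests giving TEMs the same handicaps as classical samplers, namely unknown gains and unknown clock shifts, and asking whether the $M$-fold improvement survives.

In this paper, we show that the answer depends on the order of the quantifiers. Let $R=\sum_i b_i/(2\kappa_i\delta_i)$ be the total firing rate at rest, and call an input admissible if it satisfies the conditions of Definition 2.

- **Every input, almost every initial state.** If $\Omega<\pi R$, an admissible input is determined up to scale and translation without knowledge of any parameter. This holds for all machines, including identical ones, when the clock shifts lie in a given countable set (Theorem 1). It holds for arbitrary clock shifts for almost all thresholds (Theorem 2). The constant $\pi R$ cannot be increased.
- **One initial state, all inputs.** For identical machines in distinct states, a single unknown clock shift or gain creates ambiguous inputs above $\lceil M/2\rceil$ times the bandwidth of one machine (Theorem 3). For $c<b/3$, this happens inside the range (1). The theorem of [2] therefore cannot be extended to unsynchronized or uncalibrated machines.

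Theorem 1 separates time encoding from classical sampling. With unknown gains, there is a fixed signal just above the bandwidth of one channel that equal-rate classical samplers fail to determine, for any number of channels and almost all sampling phases.

## II. Background and Motivation

### A. Previous Work on Unknown Channel Parameters

The setting of [2] was extended to different machines and mixed signals in [3], [4], where the conditions are expressed through spike counts. Thao, Rzepka and Miśkowicz [5] developed the corresponding projection onto convex sets (POCS) algorithms. These guarantees assume known machines, known mixing weights and a common time reference. In [4], unknown weights are treated numerically in a finite-dimensional model, and it is proposed to align clocks by physically adding spike trains.

For a single machine, Carbajal and Romero [6] bound the error caused by uncertain leakage and spike times, and Mekel et al. [7] propose a modified encoder that estimates its own mismatch. For classical samplers, blind estimation of gains and offsets has a large literature, for example [8], [9]. We know of no earlier uniqueness theorem for unmodified TEMs with unknown parameters and clock shifts.

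### B. Foundations

As in [2], we read spike times as irregular samples of the integral of the input. The appearance of $b$ in place of $b-c$ is a minor point: a finite-energy bandlimited input tends to zero, so each machine eventually fires at its resting rate.

The main step is to continue the spike times to complex initial states. We show that an identity which holds at the real spike times, for a generic state, must also hold at the complex solutions of the firing equation. By Nevanlinna theory, these are too numerous to be zeros of a bandlimited function. The continuation is in the spirit of monodromy arguments in algebraic geometry. Section V uses limits of translates, a method due to Beurling [10].

## III. M-Channel TEM with Unknown Parameters

### A. Definition

Let $PW_\Omega$ be the space of $L^2(\mathbb R)$ functions with spectrum in $[-\Omega,\Omega]$. Inputs are real, and we write $X(t)=\int_0^t x$ and $Y(t)=\int_0^t y$.

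**Definition 1.** Machine $i$ has positive parameters $\kappa_i,\delta_i,b_i$, *gain* $g_i=1/(2\kappa_i\delta_i)$, *rate* $r_i=b_ig_i$, *initial state* $a_i\in[0,1)$ and *clock shift* $\tau_i\in\mathbb R$. For an input with $\sup|x|<b_i$, its spike times are the solutions of

$$\Phi_i\big(t_k^{(i)}\big)=a_i+k,\quad k\in\mathbb Z,\qquad \Phi_i(t)=r_it+g_iX(t).\tag{2}$$

Its output is the set $\{t_k^{(i)}+\tau_i:k\in\mathbb Z\}$. We put $R=\sum_i r_i$.

Here $a_i$ is the fraction of the integrator's range that remains to be covered at time zero. For identical machines, nonzero integrator shifts correspond to distinct $a_i$. The decoder knows which machine produced each spike, and all clocks run at the same speed.

**Definition 2.** An input $x\in PW_\Omega$ is *admissible* if $x\ne0$ and $\sup|x|<\min_i b_i$. If the biases are not all equal, we also require $X$ to have finite limits at $+\infty$ and $-\infty$.

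From now on, $x$ is admissible.

**Definition 3.** An *explanation* is a real $y\in PW_\Omega$ together with $M$ machines, with data $g_i',r_i',a_i',\tau_i'$ and biases above $\sup|y|$, that produce the same $M$ outputs. We translate $y$ so that $\tau_1'=\tau_1$ and call $\sigma_i=\tau_i-\tau_i'$ the *clock errors*. The explanation is *correct* if, for some $\gamma>0$,

$$y=\gamma x,\qquad g_i'=g_i/\gamma,\qquad r_i'=r_i,\qquad \sigma_i=0\quad\text{for all } i.$$

The common scale and the common time origin clearly cannot be recovered.

### B. Constraints on an Explanation

**Lemma 1.** *Every explanation satisfies $r_i'=r_i$ and*

$$Y(t)=\gamma_iX(t-\sigma_i)+d_i\qquad\text{at } t=t_k^{(i)}+\sigma_i,\ k\in\mathbb Z,\tag{3}$$

*where $\gamma_i=g_i/g_i'$ and the $d_i$ are constants. If (3) holds for all real $t$ and all $i$, the explanation is correct.*

*Proof.* Both versions of (2) increase by one from each spike to the next. Hence $r_i'(t+\sigma_i)+g_i'Y(t+\sigma_i)-\Phi_i(t)$ is constant over $t=t_k^{(i)}$. Since $X$ and $Y$ are $O(|t|^{1/2})$, we obtain $r_i'=r_i$, and then (3).

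If (3) holds everywhere, then $y=\gamma_1x=\gamma_ix(\cdot-\sigma_i)$. Comparing norms gives $\gamma_i=\gamma_1$. A nonzero $L^2$ function is not periodic, so $\sigma_i=0$. ∎

Thus a false explanation is one bandlimited function that agrees with different functions on different spike trains. We now show that this almost never happens.

## IV. Reconstruction without Calibration

### A. Complex Spike Times

The following three lemmas are proved in Appendix B.

**Lemma 2.** *For each $H\ge2$ there is $n(H)$ such that, for $|k|>n(H)$, the spike time $t_k^{(i)}(a_i)$ extends holomorphically to $|a_i|<H$. The extension satisfies (2) and stays within $2H/r_i$ of $t_k^{(i)}(0)$.*

**Lemma 3.** *Let $W<\pi R$ and $\sigma\in\mathbb R^M$. There is a locally finite union $\mathcal H_\sigma$ of complex hyperplanes with the following property. Put*

$$D_H=\{a\in\mathbb C^M:\max_i|a_i|<H\}\setminus\mathcal H_\sigma .$$

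*For each $a\in D_H$ and $n\ge n(H)$, there is $C$ such that*

$$\|f\|_2^2\le C\sum_{i=1}^M\sum_{|k|>n}\big|f\big(t_k^{(i)}(a_i)+\sigma_i\big)\big|^2,\qquad f\in PW_W.\tag{4}$$

*If $r_i/r_j$ is irrational for all $i\ne j$, then $\mathcal H_\sigma$ is empty.*

**Lemma 4.** *Let $D\subset\mathbb C^M$ be open and connected, and let $E$ be finite-dimensional. Suppose that $\mathcal T(a):PW_W\oplus E\to\ell^2$ is holomorphic in $a\in D$ and, for each $a$, bounded below on $PW_W$. Then $\dim\ker\mathcal T(a)\le\dim E$. This dimension is minimal exactly outside a proper analytic subset of $D$, and there the kernel locally has a holomorphic basis.*

### B. Uniqueness of Reconstruction

**Lemma 5.** *Let $W<\pi R$ and $\sigma\in\mathbb R^M$, and let $E_1,\dots,E_M$ be finite-dimensional subspaces of $PW_W$. For almost every $a\in[0,1)^M$, the following holds. If $f\in PW_W$ and $e_i\in E_i$ satisfy*

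$$(f-e_i)\big(t_k^{(i)}+\sigma_i\big)=0\qquad\text{for all } i,k,$$

*then $f=e_1=\dots=e_M$.*

*Proof.* Let $E=E_1\oplus\dots\oplus E_M$. For $a\in D_H$ and $n\ge n(H)$, let $K_n(a)$ be the kernel of

$$(f,e)\longmapsto\Big((f-e_i)\big(t_k^{(i)}(a_i)+\sigma_i\big)\Big)_{1\le i\le M,\ |k|>n}.$$

This operator has holomorphic entries and is uniformly bounded, by Lemma 2 and result (P2) of Appendix A. It is therefore holomorphic. By Lemma 3, we may apply Lemma 4 to it.

*Step 1: the kernels stabilize.* Let $m_n$ be the minimum of $\dim K_n$ over $D_2$. For $n\ge n(H)$, this is also the minimum over $D_H$, because that minimum is attained on a dense set. The sequence $m_n$ is nondecreasing and bounded by $\dim E$. Hence it equals a constant $m$ for all $n\ge n_0$, where $n_0\ge n(2)$.

By (P6), almost every $a^*\in[0,1)^M$ lies in $D_2$ and satisfies $\dim K_n(a^*)=m$ for all $n\ge n_0$. Fix such an $a^*$. Then $K_n(a^*)=K_{n_0}(a^*)$ for all $n\ge n_0$.

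*Step 2: continuation to the complex solutions.* We claim that every $(f,e)\in K_{n_0}(a^*)$ satisfies

$$(f-e_i)(\zeta+\sigma_i)=0\quad\text{whenever }\zeta\in\mathbb C,\ \ \Phi_i(\zeta)=a_i^*+k,\ \ |k|>n_0.\tag{5}$$

By symmetry take $i=1$, and fix $k$ and $\zeta$. The entire map

$$\Pi(z,a_2,\dots,a_M)=(\Phi_1(z)-k,\,a_2,\dots,a_M)$$

sends both $p_0=(t_k^{(1)}(a_1^*),a_2^*,\dots,a_M^*)$ and $p_1=(\zeta,a_2^*,\dots,a_M^*)$ to $a^*$. Choose an open ball $P$ containing both points. Choose $H\ge 2$ so that $\Pi(P)$ lies in the polydisc of radius $H$, and let $n\ge\max(n_0,n(H))$. Set

$$P'=\{p\in P:\ \Pi(p)\in D_H,\ \dim K_n(\Pi(p))=m\}.$$

This set contains $p_0$ and $p_1$. It is obtained from $P$ by twice removing a proper analytic subset, so it is open and connected. Consider the following property of a point $p=(z,a_2,\dots,a_M)\in P'$:

$$(f-e_1)(z+\sigma_1)=0\qquad\text{for all }(f,e)\in K_n(\Pi(p)).\tag{6}$$

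Let $p$ be close to $p_0$, and put $a=\Pi(p)$. Since $\Phi_1'>0$ on the real line, $z=t_k^{(1)}(a_1)$. Moreover, $K_{n_0}(a)\subset K_n(a)$ and $\dim K_{n_0}(a)\ge m=\dim K_n(a)$, so the two spaces coincide. The equation in (6) is one of those that define $K_{n_0}(a)$. Hence (6) holds near $p_0$.

In a local holomorphic basis of $K_n$, property (6) says that $m$ holomorphic functions of $p$ vanish. By the identity theorem, it holds throughout $P'$. At $p_1$ it gives (5).

*Step 3: there are too many zeros.* Let $(f,e)$ satisfy the hypothesis of the lemma at $a^*$, so that $(f,e)\in K_{n_0}(a^*)$. Suppose that $h=(f-e_i)(\cdot+\sigma_i)$ is not identically zero. Since $|h(z)|\le Ce^{W|z|}$, Jensen's formula bounds its integrated zero counting function by $W\rho+O(\log\rho)$.

Take any $q\ge2$ distinct values $a_i^*+k$ with $|k|>n_0$. Their preimages under $\Phi_i$ are disjoint, and by (5) they consist of zeros of $h$. The second main theorem (P5) gives

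$$(q-1)\,T(\rho,\Phi_i)\le W\rho+O(\log\rho).$$

As $q$ is arbitrary, $T(\rho,\Phi_i)=o(\rho)$. Thus $\Phi_i$ has exponential type zero, and so does $x=(\Phi_i'-r_i)/g_i$. By the Paley–Wiener theorem, $x=0$, which is a contradiction. ∎

For a classical sampler, $\Phi_i$ is linear and (5) yields no new zeros. The dependence of the spike times on the signal is what gives the following theorem.

**Theorem 1.** *Fix any $M$ machines, an admissible input $x\in PW_\Omega$ with $\Omega<\pi R$, and a countable set $\Sigma\subset\mathbb R$ containing $0$. For almost every initial state $a\in[0,1)^M$:*

1. *every explanation whose clock errors lie in $\Sigma$ is correct;*
2. *there is $\varepsilon>0$, depending on $x$, $a$ and the machines, such that every explanation with $\max_i|\sigma_i|<\varepsilon$ is correct.*

*Proof.* Choose $\eta>0$ with $W=\Omega+2\eta<\pi R$, and let $w(t)=(\sin(\eta t)/(\eta t))^2$. Then $wY\in PW_W$ for every $y\in PW_\Omega$. For each $\sigma\in\Sigma^M$, apply Lemma 5 with

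$$E_i=\operatorname{span}\{w,\ wX(\cdot-\sigma_i),\ wx\},$$

and discard the countably many resulting null sets. Multiplying (3) by $w$, we find that (3) holds for all $t$. Lemma 1 gives part 1.

For part 2, suppose that a sequence of incorrect explanations has $\sigma\to0$. By part 1, each has $\sigma\ne0$. Rescale $Y$ and add a constant to it so that $\gamma_1=1$ and $d_1=0$ in (3). Let $\mu>0$ be the largest of the numbers $|\gamma_i-1|$, $|d_i|$ and $|\gamma_i\sigma_i|$.

We have $X(\cdot-\sigma_i)=X-\sigma_ix+O(\sigma_i^2)$ uniformly. Along a subsequence, therefore,

$$\frac w\mu\big(\gamma_iX(\cdot-\sigma_i)+d_i-X\big)\longrightarrow e_i^*=w(\alpha_iX+\beta_i+\nu_ix)\quad\text{in }PW_W,$$

where $e_1^*=0$ and the coefficients are not all zero.

By (P2), moving the sampling points by $\sigma_i$ changes the sampling operator by $O(\max|\sigma_i|)$ in norm. Hence (4) holds with one constant for all small $\sigma$, and the functions $w(Y-X)/\mu$ are bounded in $PW_W$. A subsequence converges weakly, and so locally uniformly, to a function that equals $e_i^*$ at every $t_k^{(i)}$. Lemma 5 with $\sigma=0$ forces all $e_i^*$ to vanish.

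But $X$, $1$ and $x$ are linearly independent, because $\alpha x+\nu x'=0$ has no nonzero $L^2$ solution unless $\alpha=\nu=0$. This is a contradiction. ∎

Part 1 covers, for example, counters that share an oscillator but are started an unknown number of ticks apart.

### C. Convergence of Reconstruction using POCS

With a common clock, a rank-one change to the projections of [2] removes the need to know any parameter. Let $\mathcal B_i$ replace a function by its mean on each interval $[t_k^{(i)},t_{k+1}^{(i)})$, and let $\mathcal P_\Omega$ be the projection onto $PW_\Omega$. The rate $r_i$ is the limit of the reciprocal inter-spike intervals. The decoder can therefore compute

$$v_i(t)=\frac1{t_{k+1}^{(i)}-t_k^{(i)}}-r_i,\qquad t\in[t_k^{(i)},t_{k+1}^{(i)}).$$

By (2), $v_i=g_i\mathcal B_ix$. Define

$$\mathcal P_1y=y-\mathcal B_1y+v_1,\qquad \mathcal P_iy=y-\mathcal B_iy+\frac{\langle y,v_i\rangle}{\|v_i\|_2^2}\,v_i\quad(i\ge2),$$

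omitting the last term if $v_i=0$. For $i\ge2$, this is the orthogonal projection onto the signals that fit machine $i$ up to a scalar factor.

**Corollary 1.** *Let $x$ be admissible, $\Omega<\pi R$ and all $\tau_i=0$. For almost every $a$, the iterates*

$$x_0=0,\qquad x_{\ell+1}=\mathcal P_\Omega\Big(\frac1M\sum_{i=1}^M\mathcal P_ix_\ell\Big)$$

*converge in $L^2$ to $g_1x$.*

*Proof.* Each $\mathcal P_i$ fixes $g_1x$, and its linear part $\mathcal Q_i$ is an orthogonal projection. Each step multiplies the error by $\mathcal Q=\mathcal P_\Omega M^{-1}\sum_i\mathcal Q_i$, which is a positive contraction on $PW_\Omega$.

If $\mathcal Qy=y$, then $\mathcal Q_iy=y$ for all $i$. This gives (3) with $\sigma=0$, real $\gamma_i$ and $\gamma_1=0$. As in the proof of Theorem 1, Lemma 5 shows that $Y$ is constant, so $y=0$. By the spectral theorem, $\mathcal Q^\ell\to0$ strongly. ∎

## V. Arbitrary Clock Shifts

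We now fix $x$, the $\kappa_i$ and the $b_i$, and vary the thresholds, or equivalently the rates. For almost all rates, we will confine the clock errors of every explanation to a countable set that depends only on $x$.

The idea is that the machines sometimes fire almost simultaneously, and the right-hand sides of (3) must then almost agree. This happens far out in the tails, where the input may be extremely small. We therefore need windows that magnify a tail.

**Lemma 6.** *Let $u\not\equiv0$ be entire of exponential type at most $\Omega$, and real and bounded on $\mathbb R$. There are positive functions $w_n\in PW_{1/n}$, each $O(t^{-2})$, and real points $|s_n|\ge n$ such that*

$$|w_n'|\le\frac2n\,w_n,\qquad \sup_{\mathbb R}|w_nu|=|(w_nu)(s_n)|=1 .$$

*Moreover, $(w_nu)(s_n+\cdot)$ converges locally uniformly to an entire function $u^*$ with $\sup_{\mathbb R}|u^*|=|u^*(0)|=1$.*

*Proof.* See Appendix B. ∎

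Apply Lemma 6 once and for all to $u=x$. If $X$ has the same finite limit $X_\infty$ at both ends, apply it also to $u=X-X_\infty$. Call the rates *generic* if their pairwise ratios are irrational and, for each of these sequences $s_n$, the vectors $(\Phi_i(s_n))_{i\le M}$ accumulate at every point of $\mathbb R^M/\mathbb Z^M$.

Almost all rates are generic. Indeed, $\Phi_i(s_n)=r_ip_{i,n}$, where $p_{i,n}=s_n+X(s_n)/b_i$ does not depend on the rates and $|p_{i,n}|\to\infty$. For a bounded measurable set $Z$ and a continuous function $\chi$ on the torus, the Riemann–Lebesgue lemma gives

$$\int_Z\chi(r_1p_{1,n},\dots,r_Mp_{M,n})\,dr\longrightarrow|Z|\int\chi .$$

Taking a nonzero $\chi\ge0$ supported in an open box shows that the rates whose vectors avoid that box for all $n\ge N$ form a null set. Countably many boxes and values of $N$ suffice.

**Lemma 7.** *Let the rates be generic, let $\Omega<\pi R$, and let $a\in[0,1)^M$ and $\sigma\in\mathbb R^M$ be arbitrary. Suppose that $f'\in PW_\Omega$ and that $f=h_i$ at all points $t_k^{(i)}+\sigma_i$. Suppose also that the functions $(w_nh_i)(s_n+\cdot)$ are uniformly bounded on $\mathbb R$ and converge locally uniformly to continuous functions $h_i^*$. Then $h_1^*=\dots=h_M^*$.*

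*Proof.* Choose $\eta>0$ with $W=\Omega+2\eta<\pi R$. Since $\mathcal H_\sigma$ is empty, (4) holds. For $n>1/\eta$ and $s\in\mathbb R$, apply it to

$$t\longmapsto w_n(t)f(t)\,\frac{\sin\eta(t-s)}{\eta(t-s)}.$$

The right-hand side of (4) is bounded independently of $n$ and $s$. Evaluating the function at $t=s$ shows that the $w_nf$ are uniformly bounded. By Bernstein's inequality, they are uniformly Lipschitz.

Fix $t$. By genericity, there is a subsequence along which $\Phi_i(s_n)+r_i(t-\sigma_i)\to a_i$ modulo one, for all $i$. Since $x$ tends to zero, $\Phi_i(s_n+t-\sigma_i)$ has the same limit. As $\Phi_i'$ is bounded below by a positive constant, every machine has a point $t_k^{(i)}+\sigma_i=s_n+t+o(1)$. Thus $(w_nf)(s_n+t)$ tends to $h_i^*(t)$ for every $i$. ∎

**Theorem 2.** *Fix the integrator constants, the biases and an admissible input $x\in PW_\Omega$. For almost every choice of thresholds with $\Omega<\pi R$, and then for almost every initial state, every explanation is correct.*

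*Proof.* Take generic rates and any explanation. The difference of the two sides of (3) vanishes on a set with bounded gaps, and its derivative tends to zero. The difference therefore tends to zero. Comparing machines $i$ and $1$ gives

$$(\gamma_i-\gamma_1)X(t)+d_i-d_1\longrightarrow0\qquad(|t|\to\infty).\tag{7}$$

Below, the boundedness and convergence required in Lemma 7 follow from Lemma 6, since $|\log w_n(t+s)-\log w_n(t)|\le2|s|/n$.

Suppose first that the $\gamma_i$ are not all equal. By (7), $X$ has the same finite limit $X_\infty$ at both ends, and $d=\gamma_iX_\infty+d_i$ does not depend on $i$. Use the windows of $u=X-X_\infty$, with $f=Y-d$ and $h_i=\gamma_iu(\cdot-\sigma_i)$. By Lemma 7, the functions $\gamma_iu^*(\cdot-\sigma_i)$ coincide. Their sup norms are the $\gamma_i$, which is a contradiction.

Hence all $\gamma_i$ equal some $\gamma$, and by (7) all $d_i$ equal some $d$. Now use the windows of $u=x$, with

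$$f=\frac{Y-d}{\gamma}-X,\qquad h_i(t)=\int_t^{t-\sigma_i}x,\qquad h_i^*(t)=\int_t^{t-\sigma_i}u^*.$$

Since $\sigma_1=0$, Lemma 7 gives $h_i^*(0)=0$ for all $i$. Every clock error therefore belongs to

$$\Sigma_x=\Big\{s\in\mathbb R:\int_0^{-s}u^*=0\Big\}.$$

This is the set of real zeros of a nonzero entire function, so it is countable. It depends only on $x$. Theorem 1 with $\Sigma=\Sigma_x$ completes the proof. ∎

Under these conditions, the $M$ sequences of inter-spike intervals alone determine the input up to scale and translation.

## VI. Limits of Reconstruction

### A. Beyond the Total Firing Rate

A standard density argument shows that uniqueness fails for $\Omega>\pi R$, even when everything about the machines is known. Choose $W_i>\pi r_i$ with $\sum_iW_i<\Omega$. The spike train of machine $i$ is separated and has uniform density $r_i$. By (P4), applied after adding two points, some nonzero real $h_i\in PW_{W_i}$ vanishes on this train and at $0$.

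For every small real $\varphi\in PW_{\Omega-\sum W_i}$, the input $x+(\varphi h_1\cdots h_M)'$ produces the same spikes as $x$. This is an infinite-dimensional family of inputs.

### B. Classical Samplers

The following example is the familiar confusion, in interleaved converters, between gain mismatch and a carrier at half the channel rate. Let channel $i$ sample at the times $(a_i+k)/r$ with an unknown gain, and let $\Omega>\pi r$. Take a nonzero real $u\in PW_\eta$ with $\eta<\min(\pi r,\Omega-\pi r)$, and set

$$x(t)=u(t)\cos(\pi rt),\qquad y(t)=u(t)\cos(\pi rt+\epsilon).$$

If no $a_i$ equals $1/2$, the samples of $y$ in channel $i$ are those of $x$ multiplied by $\cos(\pi a_i+\epsilon)/\cos(\pi a_i)$. For small $\epsilon\ne0$, these factors are positive. The ratio $\hat y/\hat x$ is a nonreal constant on the upper sideband, so $y$ is not a scaled translate of $x$.

The analogue of Theorem 1 therefore fails for every $M$, even with known sampling times. By contrast, if $\sup|x|<b$, Theorem 1 applies to this same $x$ and $M$ identical TEMs of rate $r$ whenever $\Omega<M\pi r$.

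### C. Ambiguous Inputs above Half the Bandwidth

The exceptional set of states in Theorem 1 depends on $x$. We now show that it must. The difficulty is that we need functions which vanish at spike times that they themselves determine.

Take $M\ge2$ identical machines with gain $g$, rate $r$, bias $b$ and distinct initial states. Split them into nonempty groups $A\ni1$ and $B$, and assume

$$\Omega>\pi r\max(|A|,|B|).\tag{8}$$

Fix $\gamma>0$ and a real $\sigma$ with $|\sigma|<2\pi/\Omega$ and $(\gamma,\sigma)\ne(1,0)$. The function $\mathrm j\omega/(e^{\mathrm j\omega\sigma}-\gamma)$ is smooth near $[-\Omega,\Omega]$. On that interval it equals $\hat G$ for some real Schwartz function $G$.

Let $\mathcal L$ be the Banach space of real $L^1$ functions with spectrum in $[-\Omega,\Omega]$. To a pair $(U,V)\in\mathcal L^2$ we associate

$$x=G*\big(V-U(\cdot+\sigma)\big),\qquad y=G*(V-\gamma U).\tag{9}$$

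Taking Fourier transforms shows that

$$y-x=U',\qquad y(\cdot+\sigma)-\gamma x=V'.\tag{10}$$

**Lemma 8.** *There are arbitrarily small pairs $(U,V)\in\mathcal L^2$ such that $x\ne0$, $y$ is not a scaled translate of $x$, and, for the input $x$, $U$ vanishes at the spike times of group $A$ while $V$ vanishes at those of group $B$.*

*Proof.* Choose $0<\eta<\pi r/2$ with $\pi r\max(|A|,|B|)+\eta\le\Omega$. Let

$$S_A(t)=\prod_{i\in A}\sin\pi(rt-a_i).$$

Its zeros are simple and form the set $\Gamma_A$ of spike times of group $A$ at zero input. For $p\in\Gamma_A$, put

$$L_p(t)=\frac{S_A(t)}{S_A'(p)(t-p)}\cdot\frac{\sin\eta(t-p)}{\eta(t-p)}.$$

Then $L_p\in\mathcal L$, $L_p(p)=1$, and $L_p$ vanishes on the rest of $\Gamma_A$. The norms $\|L_p\|_1$ take only finitely many values. Define $S_B$, $\Gamma_B$ and $L_p$ for $p\in\Gamma_B$ in the same way.

Let $(U,V)$ lie in the closed ball of small radius $\rho$ in $\mathcal L^2$. By (9), $\|x\|_\infty$ and $\|X\|_\infty$ are $O(\rho)$. The spike time corresponding to $p$ solves $t_p+X(t_p)/b=p$. Hence $|t_p-p|=O(\rho)$, and $t_p$ is a Lipschitz function of $(U,V)$, uniformly in $p$ and $\rho$. Define

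$$\mathcal N(U,V)=\Big(\sum_{p\in\Gamma_A}\big(U(p)-U(t_p)\big)L_p,\ \ \sum_{p\in\Gamma_B}\big(V(p)-V(t_p)\big)L_p\Big).$$

For a second pair $(\tilde U,\tilde V)$ in the ball, the coefficients of the first sum differ by

$$\big[(U-\tilde U)(p)-(U-\tilde U)(t_p)\big]+\big[\tilde U(\tilde t_p)-\tilde U(t_p)\big],$$

and similarly for the second. The mean value theorem and (P2) show that $\mathcal N$ has Lipschitz constant $O(\rho)$ on the ball. Also $\mathcal N(0,0)=0$.

Take nonzero real Schwartz functions $u$ and $v$ with spectra in $\{|\omega|\le\eta/3\}$ and $\{2\eta/3\le|\omega|\le\eta\}$, respectively. Scale them so that $(U_0,V_0)=(S_Au,S_Bv)$ has norm $1/2$. For small $\rho$, the contraction principle gives a solution in the ball of

$$(U,V)=\rho\,(U_0,V_0)+\mathcal N(U,V).$$

At $p\in\Gamma_A$, the first component reads $U(p)=U(p)-U(t_p)$, so $U(t_p)=0$. Likewise, $V(t_p)=0$ for $p\in\Gamma_B$.

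It remains to compare $x$ and $y$. As $\rho\to0$, the pair $(x,y)/\rho$ tends in $L^2$ to the pair $(x_0,y_0)$ that (9) assigns to $(U_0,V_0)$. The frequencies of $S_A$ and $S_B$ lie in $\pi r\mathbb Z$, so $U_0$ and $V_0$ have disjoint spectra. Hence $x_0\ne0$, and $\hat y_0/\hat x_0$ equals $1$ on one interval and $\gamma e^{-\mathrm j\omega\sigma}$ on another. Thus $y_0$ is not a scaled translate of $x_0$.

Suppose that $y=\gamma'x(\cdot-s)$ along a sequence $\rho\to0$. Comparing norms shows that $\gamma'$ is bounded. So is $s$, since otherwise $y_0$ would be a weak limit of escaping translates and would vanish. Passing to a limit makes $y_0$ a scaled translate of $x_0$, which is a contradiction. ∎

By (10), $Y-X$ is constant over the spike times of group $A$, and $Y(\cdot+\sigma)-\gamma X$ is constant over those of group $B$. These constants can be absorbed into the initial states of an explanation.

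With input $y$, the machines of group $A$ then fire at the original times. Machines of rate $r$ and gain $g/\gamma$ fire at the original times of group $B$ plus $\sigma$, and a clock error hides this delay. For small $y$, the functions in (2) are increasing, so there are no other spikes. We have proved the following.

**Theorem 3.** *Consider $M\ge2$ identical machines in any distinct initial states, split into two nonempty groups satisfying (8). Let $0<c<b$, $\gamma>0$ and $|\sigma|<2\pi/\Omega$, with $(\gamma,\sigma)\ne(1,0)$. Then there are $x,y\in PW_\Omega\cap L^1$, both bounded by $c$, such that $x\neq0$, $y$ is not a scaled translate of $x$, and $y$ explains the output of $x$. Apart from initial states, this explanation changes the machines only by giving group $B$ the gain $g/\gamma$ and the clock error $\sigma$.*

*In particular, such inputs exist whenever*

$$\Omega>\Big\lceil\frac M2\Big\rceil\frac{\pi b}{2\kappa\delta}.$$

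With $\gamma=1$, all parameters are known, and a single, arbitrarily small clock error causes the ambiguity. With $\sigma=0$, the clock is shared, and a single, arbitrarily small gain error causes it.

For two groups that are each synchronized and calibrated internally, the constant in (8) is exact. Below it, the larger group alone determines every input up to scale and translation. Indeed, (7) makes the constants $d_i$ of that group equal to some $d$. With that group's scale and clock as the reference, (4) applies to $w(Y-X-d)$, because the excluded hyperplanes are then just $a_i-a_j\in\mathbb Z$. Thus a second, unsynchronized copy of a machine adds nothing to the threshold below which all inputs are determined.

## VII. Conclusion

For each admissible input and almost every initial state, multi-channel time encoding needs no calibration at any bandwidth $\Omega<\pi R$. It tolerates clock shifts from a given countable set, and arbitrary clock shifts for almost all thresholds. For identical machines, a guarantee that covers all inputs at once, as in [2], is limited to $\lceil M/2\rceil$ times the bandwidth of one machine.

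Two questions remain open. For exactly identical machines, we have not excluded false explanations whose clock errors are neither small nor in a prescribed countable set. For $M\ge3$ independent clocks, we do not know whether the factor $\lceil M/2\rceil$ is attained. Our results concern exact, infinite spike trains and give no bounds under noise.

## Appendix A: Previous Results

**(P1) Paley–Wiener and Bernstein [11].** $PW_W$ consists of the entire functions of exponential type at most $W$ that are square integrable on $\mathbb R$. They satisfy $\|f\|_\infty\le\sqrt{W/\pi}\,\|f\|_2$ and tend to zero uniformly in horizontal strips. A function of type at most $W$ that is bounded on $\mathbb R$ satisfies $|f(z)|\le\|f\|_\infty e^{W|\operatorname{Im}z|}$ and $\|f'\|_\infty\le W\|f\|_\infty$.

**(P2) Plancherel–Pólya [11].** Let $\{p_k\}\subset\mathbb R$ be separated, $L>0$ and $q\in\{1,2\}$. There is $C$ such that every $f\in L^q$ with spectrum in $[-W,W]$ satisfies

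$$\sum_k\ \sup_{|z-p_k|\le L}\big(|f(z)|^q+|f'(z)|^q\big)\le C\|f\|_q^q.$$

**(P3) Duffin–Schaeffer [12].** Let $(\lambda_n)_{n\in\mathbb Z}$ be a separated complex sequence with $\sup_n|\lambda_n-n/d|<\infty$, and let $W<\pi d$. Then $\|f\|_2^2\le C\sum_n|f(\lambda_n)|^2$ on $PW_W$.

**(P4) Beurling [10].** On a separated real set of upper uniform density less than $W/\pi$, every $\ell^2$ sequence is interpolated by a function in $PW_W$.

**(P5) Nevanlinna [13].** Let $\Phi$ be nonconstant, entire and of finite order, with characteristic $T(\rho,\Phi)$. Let $\bar N(\rho,v)$ be the integrated counting function of the distinct solutions of $\Phi=v$. For distinct $v_1,\dots,v_q\in\mathbb C$,

$$(q-1)T(\rho,\Phi)\le\sum_{l=1}^q\bar N(\rho,v_l)+O(\log\rho).$$

Moreover, $\log\max_{|z|=\rho}|\Phi(z)|\le3T(2\rho,\Phi)$.

**(P6) Analytic sets [14].** The common zeros of any family of holomorphic functions form an analytic set. A proper analytic subset of a connected open set in $\mathbb C^M$ has a dense, connected complement. It meets $\mathbb R^M$ in a null set, since locally it lies in the zero set of a nonzero holomorphic function.

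## Appendix B: Proofs

*Proof of Lemma 2.* Let $p=t_k^{(i)}(0)$. For large $|k|$, (P1) gives $|\Phi_i'-r_i|\le r_i/2$ on the disc $|z-p|\le2H/r_i$. On its boundary,

$$|\Phi_i(z)-k-a_i-r_i(z-p)|\le H+|a_i|<|r_i(z-p)|.$$

By Rouché's theorem, (2) has exactly one solution in the disc. It is simple, so it depends holomorphically on $a_i$. By symmetry, it is real when $a_i$ is real. ∎

*Proof of Lemma 3.* Write $\lambda_{i,k}=t_k^{(i)}(a_i)+\sigma_i$. These points lie in a horizontal strip, and (2) reads

$$t_k^{(i)}=\frac{a_i+k}{r_i}-\frac{X(t_k^{(i)})}{b_i}.$$

By (P1), the variation of $X$ over a bounded distance in this strip tends to zero at infinity. Hence $\lambda_{i,k+1}-\lambda_{i,k}\to1/r_i$, and the points of each machine are separated. Likewise, if $i\ne j$, $|\lambda_{i,k}-\lambda_{j,l}|\le1$ and $k\to\pm\infty$, then

$$\lambda_{i,k}-\lambda_{j,l}=\frac k{r_i}-\frac l{r_j}+\beta_{ij}^\pm(a)+o(1),\tag{11}$$

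where

$$\beta_{ij}^\pm(a)=\frac{a_i}{r_i}-\frac{a_j}{r_j}+\sigma_i-\sigma_j-\lim_{t\to\pm\infty}\Big(\frac1{b_i}-\frac1{b_j}\Big)X(t).$$

The limits exist by Definition 2. When $r_i/r_j$ is rational, the group $r_i^{-1}\mathbb Z+r_j^{-1}\mathbb Z$ is discrete. Let $\mathcal H_\sigma$ be the set of $a$ for which $\beta_{ij}^+(a)$ or $\beta_{ij}^-(a)$ belongs to this group, for some such pair. It is a locally finite union of hyperplanes.

Fix $a\in D_H$, and delete every point that lies within $\epsilon$ of a point of another machine. For small $\epsilon$, (11) shows that pairs with rational ratio cause only finitely many deletions. For a pair with irrational ratio, a deletion with large $|k|$ requires

$$\operatorname{dist}\big(kr_j/r_i+r_j\operatorname{Re}\beta_{ij}^\pm(a),\ \mathbb Z\big)<2\epsilon r_j.$$

An irrational rotation is equidistributed uniformly in its starting point. This inequality therefore holds for at most a fraction $5\epsilon r_j$ of any sufficiently long run of consecutive $k$.

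The surviving points are separated. Every vertical strip of width $L$ contains at least $(R-O(\epsilon))L-o(L)$ of them, uniformly in its position. Fix $d$ with $W/\pi<d<R$. Choose $\epsilon$ small and then $L$ large, with $dL$ an integer, so that this number is at least $dL$. Keep exactly $dL$ points in each strip $mL\le\operatorname{Re}z<(m+1)L$, $m\in\mathbb Z$. Enumerated strip by strip, they satisfy the hypothesis of (P3), which gives (4). ∎

*Proof of Lemma 4.* Write $\mathcal T(a)(f,e)=S(a)f-J(a)e$. Given $a_0\in D$, let $L_0$ be a bounded left inverse of $S(a_0)$. Near $a_0$, the operator $L(a)=(L_0S(a))^{-1}L_0$ is a holomorphic left inverse of $S(a)$. The kernel of $\mathcal T(a)$ consists of the pairs $(L(a)J(a)e,\,e)$ with

$$\big(I-S(a)L(a)\big)J(a)\,e=0.$$

This is a linear system in $\dim E$ unknowns with holomorphic coefficients. Let $m$ be the minimal kernel dimension over $D$. The dimension exceeds $m$ exactly where all minors of order $\dim E-m$ vanish, a minor of order zero being $1$. This defines a proper analytic subset. Elsewhere, Cramer's rule gives a local holomorphic basis. ∎

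*Proof of Lemma 6.* The function

$$\psi(t)=\frac{\cosh1-\cos t}{(\cosh1-1)(1+t^2)}$$

is entire of type one and positive on $\mathbb R$, with $\psi(0)=1$. On $\mathbb R$ it satisfies $|\psi'/\psi|\le1+1/\sinh1<2$, and $\psi(t)\le1/e$ for $|t|\ge4$.

The function $u$ cannot decay exponentially, since its Fourier transform would then be analytic and compactly supported. Hence there is $s$ with $|s|\ge8n$ and $|u(s)|>e^{-q}\|u\|_\infty$, where $q=\lfloor|s|/(8n)\rfloor$. Put

$$w(t)=\psi\big(8(t-s)/|s|\big)^q.$$

This function has type at most $1/n$, is $O(t^{-2})$, and satisfies $|w'|\le2w/n$. For $|t|\le|s|/2$,

$$w(t)|u(t)|\le e^{-q}\|u\|_\infty<w(s)|u(s)|.$$

So $w|u|$ attains its maximum at a point $s_n$ with $|s_n|>|s|/2\ge n$. Divide $w$ by this maximum to obtain $w_n$.

By (P1), $|(w_nu)(s_n+z)|\le e^{(\Omega+1)|\operatorname{Im}z|}$. Montel's theorem gives a convergent subsequence, and relabelling it preserves the other properties. ∎
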